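# Zero-Error Capacity and the Computability of Steady-State Scheduling of Hidden Markov Model Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite Markov chain is observed by finite-alphabet sensors, of which only certain subsets may be used together. We classify all such sensor networks by whether the optimal long-run average of estimation error plus usage cost can be computed for every chain to which they might be connected. The cost can be approximated to any accuracy if and only if each sensor of positive zero-error capacity can be added to every permitted subset. The algorithm needs no ergodicity or filter stability assumption. When the condition fails, no algorithm estimates the optimal mean square error within a fixed constant, even for stationary, irreducible, aperiodic chains. For such chains, the computable networks fall into two classes: the optimal $N$-step cost exceeds $N$ times the steady-state cost by $O(1)$ in one class, and by $\Theta(\log N)$ in the worst case in the other.**

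***Index Terms*—Average cost, hidden Markov models, sensor scheduling, undecidability, zero-error capacity.**

## I. Introduction

In hidden Markov model (HMM) sensor scheduling, an observer repeatedly decides how to measure a Markov chain that it cannot influence. Krishnamurthy [1] gave dynamic programming algorithms for this problem with a finite horizon or a discount factor. Both criteria make the distant future negligible. For a system that runs indefinitely, one would like to know the smallest cost per unit time that can be sustained, and how long a planning horizon is needed to approach it.

For general partially observed Markov decision processes (POMDPs), this cost cannot be approximated [3]. Sensor scheduling looks easier, since no decision changes the state. However, some information about the state can be kept forever by measuring and is hard to recover once lost. We determine exactly which networks allow this effect to defeat computation.

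Call a sensor *sharp* if it has two inputs that it never confuses. This is Shannon's condition for positive zero-error capacity [2]. Call a sensor *contested* if it cannot be added to some permitted set of sensors. The main results are the following.

1) If no sensor is sharp and the chain is primitive (irreducible and aperiodic), the optimal $N$-step cost is $Ng+O(1)$ for a constant $g$, and a stationary schedule is optimal.
2) If there are sharp sensors but none is contested, the cost for a stationary irreducible chain is $Ng+O(\log N)$. Every such network has a chain that needs the logarithm.
3) In both cases, the long-run cost is computable for every rational model and initial distribution, including reducible chains. This covers the filtering versus prediction problem of [1, Sec. II-B] with an arbitrary finite-alphabet sensor.
4) If any sharp sensor is contested, no algorithm approximates the long-run cost for all chains.

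*Limitations:* The classification is a worst-case statement over chains and over the ways of connecting the sensors to them. Section VII gives families that remain tractable for every network. The constants depend on the model, and no efficiency in the number of states is claimed.

*Existing Works:* Long-run sensor scheduling with an entropy cost is formulated in [13]. The limiting value of a POMDP exists [5] and is approached by finite-memory controllers [6]. This gives upper bounds on the cost but no stopping rule. The conditions in [7]–[10] yield a bounded solution of the average-cost Bellman equation, which our logarithmic lower bound rules out for some models in 2). Recent approximation algorithms assume a Doeblin condition on the filter [11] or occasional exact revelation of the state [12]. Neither holds in Kaijser's example of an unstable filter [14], [15], which 2) and 3) cover.

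Several tools are borrowed. The overlap argument for concave value functions follows [7], [8], and controllers that remember supports appear in [6]. Section III uses path merging as in [16], a dissipation inequality related to [18], and the exterior-square argument of [17]. Lemma 3.2 is in the spirit of the transition classes of [19]. The undecidability proof combines Kaijser's example with [3], [4]. Zero-error capacity is also known to govern a different problem, the estimation of unstable linear plants over noisy channels [20].

## II. Signal Model and Problem Formulation

### A. Sensor Networks and Targets

A *network* has sensors $l=1,\dots,L$. Sensor $l$ is a finite rational stochastic matrix $B_l(z,y)$ with at least two distinct rows. The network also specifies a family $\mathcal U$ of sets of sensors, called *modes*. This family contains all singletons and is closed under taking subsets. The empty mode is the predictor.

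Sensor $l$ is **sharp** if two rows of $B_l$ have disjoint supports. It is **contested** if $u\cup\{l\}\notin\mathcal U$ for some $u\in\mathcal U$. The network has

- **Type I** if no sensor is sharp;
- **Type II** if some sensor is sharp and no sharp sensor is contested;
- **Type III** if some sharp sensor is contested.

A *target* consists of a Markov chain $X_k$ on $\{1,\dots,S\}$ with transition matrix $A$, maps $\phi_l$ from states to the inputs of each sensor, and costs. At time $k$ the scheduler uses its past observations to choose a mode $u$. Each $l\in u$ then reports an independent sample from $B_l(\phi_l(X_{k+1}),\cdot)$.

Vectors are rows unless they multiply on the right. If $p$ is the conditional law of $X_k$, the stage cost is that of [1]:

$$C(p,u)=\alpha_u(1-pp')+pc_u,\qquad \alpha_u\ge0. \tag{1}$$

Here $1-pp'$ is the mean square error (MSE) in estimating the unit vector $e_{X_k}$, and $c_u$ lists the usage costs. Algorithms receive rational data.

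*Remark:* In the basic model of [1], only one sensor is used at a time. Such a network has Type III exactly when $L\ge2$ and some sensor is sharp.

### B. Example: Information That Can Be Kept but Not Acquired

In Kaijser's example, a hidden bit is flipped according to a fair coin at each step, and a sensor reports the coin exactly. The state consists of the bit and the coin, and the chain is primitive. An observer who knows the initial bit has zero MSE forever. An observer who starts from the stationary law has MSE $1/2$ forever. Thus the usual lower bound, obtained by revealing the initial state, need not converge to the optimal cost.

### C. Information State Formulation

Let $\Delta$ be the probability simplex, $|\xi|$ the $\ell_1$ norm, and $\mathbf 1$ the column of ones. A *channel* is a stochastic matrix $B$ with rows indexed by states. Every mode defines a channel. So does a *mixture*, which selects a mode uniformly from a given set and reports the selection with the output. A channel *confuses* two states if some output is possible from both.

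An output $y$ carries the name of its channel and has matrix $M_y=A\operatorname{diag}B(\cdot,y)$. For a word $w=y_1\cdots y_t$, put

$$M_w=M_{y_1}\cdots M_{y_t},\qquad p_w=\frac{pM_w}{|pM_w|}.$$

Thus $p_w$ is the HMM filter. Terms with $pM_w=0$ are omitted wherever $p_w$ occurs. A possible state path $x_0,\dots,x_t$ is *consistent* with $w$ if each $y_k$ is possible from $x_k$. For a set $T$ of states, $T\cdot w$ is the set of endpoints of such paths starting in $T$.

A *plan* of length $t$ is a decision tree that selects $t$ successive channels. We identify it with its set $\tau$ of output words. Then $\sum_{w\in\tau}M_w=A^t$, so $\sum_{w\in\tau}|\xi M_w|\le|\xi|$.

Functions on $\Delta$ are extended homogeneously to nonnegative vectors. The optimal $N$-step cost satisfies $V_0=0$ and

$$V_{N+1}(p)=\min_{u}\Big[C(p,u)+\sum_{y\text{ of }u}V_N(pM_y)\Big]. \tag{2}$$

Except in Section VI, we shift and scale the losses $\alpha_u\|e_x-\hat x\|_2^2+c_u(x)$, $\hat x\in\Delta$, to lie in $[0,1]$. Since $C$ is the least expected loss over $\hat x$, the function $V_N$ is a minimum of linear functions with coefficients in $[0,N]$. It is therefore concave, superadditive and $N$-Lipschitz. Also, $V_N\le V_{N+1}\le V_N+1$ on $\Delta$.

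In a finite POMDP, the $N$-step average value converges, and its limit is the infimum of the average costs of finite-memory controllers [5], [6]. Restricting $\hat x$ to finer and finer rational grids extends this result to (1). Hence

$$g(p)=\lim_{N\to\infty}V_N(p)/N$$

exists, and enumerating finite-memory controllers gives computable upper bounds decreasing to $g(p)$. The functions $V_N/N$ are 1-Lipschitz, so convergence is uniform on $\Delta$. The limit is superadditive and 1-Lipschitz, and (2) gives

$$g(p)=\min_u\sum_{y\text{ of }u}g(pM_y). \tag{3}$$

For irreducible $A$, let $\pi$ be the stationary law. Constants $K<\infty$ and $\rho<1$ may change from line to line. They depend on the target, but never on $N$, $t$ or the plan. Logarithmic upper bounds are for $N\ge2$.

### D. Classification of Networks

*Theorem 2.1:* Fix a network.

1) If it has Type I and $A$ is primitive, then $g$ is constant on $\Delta$ and $|V_N(p)-Ng|\le K$. Some schedule that depends only on the current information state has average cost $g$ from every $p\in\Delta$.
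2) If it has Type I or II and $A$ is irreducible, then
$$0\le V_N(\pi)-Ng(\pi)\le K\log N.$$
If it has Type II, some primitive target satisfies $V_N(\pi)-Ng(\pi)\ge\frac58\log_3N$ for all $N$.
3) If it has Type I or II, an algorithm computes $g(p)$ within $\epsilon$ for any rational target, rational $p\in\Delta$ and rational $\epsilon>0$.
4) If it has Type III, there is an $\epsilon>0$ such that no algorithm computes $g(\pi)$ within $\epsilon$ for all rational targets with primitive $A$ and cost $C(p,u)=1-pp'$.

## III. Merging of HMM Filters Under Scheduling

The filter need not forget its initial condition. We identify two kinds of subspaces within which it does.

### A. A Merging Criterion

A plan $\tau$ *resolves* a vector $\xi$ if

$$\sum_{w\in\tau}|\xi M_w|<|\xi|\qquad\text{or}\qquad \xi M_w\mathbf 1\ne0\ \text{ for some }w\in\tau.$$

The first alternative holds exactly when $(\operatorname{supp}\xi^+)\cdot w$ meets $(\operatorname{supp}\xi^-)\cdot w$ for some $w\in\tau$.

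*Lemma 3.1:* Fix finitely many channels and a finite family of subspaces, each spanned by nonnegative vectors. Suppose every $M_y$ maps each member into a member. Suppose also that, for some $r$, every plan of length $r$ resolves every nonzero vector of every member. Then, for $p,q\in\Delta$ in a common member and every plan $\tau$ of length $t$,

$$\sum_{w\in\tau}\min\{|pM_w|,|qM_w|\}\,|p_w-q_w|^{1/2}\le K\rho^t|p-q|^{1/2}. \tag{4}$$

In particular, the same sum without the square root is at most $K\rho^t$.

*Proof:* By compactness, there is a $\delta\in(0,1)$ such that, in every member and for every plan of length $r$,

$$\sum_w|\xi M_w|\le(1-\delta)|\xi|+\sum_w|\xi M_w\mathbf 1|. \tag{5}$$

Take a nonnegative basis $z_1,z_2,\dots$ of one member, scaled so that $z=\sum_i z_i\in\Delta$. Fix a plan of length $nr$. For a prefix $v$ of length $jr$, put

$$\lambda_{i,v}=\frac{|z_iM_v|}{|zM_v|},\qquad \xi_{i,v}=z_iM_v-\lambda_{i,v}zM_v,\qquad a_j=\sum_{i,v}|\xi_{i,v}|,$$

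with $0/0=0$. Under the initial law $z$, each $\lambda_i$ is a martingale in $j$ with values in $[0,1]$. Its mean absolute increments $\epsilon_{i,j}$ therefore satisfy $\sum_j\epsilon_{i,j}^2\le1$. For a continuation $w$ of length $r$,

$$\xi_{i,vw}=\xi_{i,v}M_w-(\lambda_{i,vw}-\lambda_{i,v})zM_{vw},\qquad \xi_{i,vw}\mathbf 1=0.$$

Thus (5) gives $a_{j+1}\le(1-\delta)a_j+2\sum_i\epsilon_{i,j}$. Summing over $j$ and using $a_0\le2$, we find $j<n$ with $a_j\le4S/(\delta\sqrt n)$.

Let $p\wedge q$ be the matrix $(p_xq_{x'}-p_{x'}q_x)$, with the entrywise $\ell_1$ norm. Then $|p\wedge q|\le2|p||q|$. For $p,q\in\Delta$,

$$|p-q|\le|p\wedge q|\le2|p-q|. \tag{6}$$

Write each word of the plan as $w=vv'$, with $v$ of length $jr$. Since $z_iM_w=\lambda_{i,v}zM_w+\xi_{i,v}M_{v'}$ and $0\le z_k\le z$,

$$|z_iM_w\wedge z_kM_w|\le2|zM_w|\big(|\xi_{i,v}M_{v'}|+|\xi_{k,v}M_{v'}|\big).$$

Cauchy–Schwarz gives $\sum_w|z_iM_w\wedge z_kM_w|^{1/2}\le(2a_j)^{1/2}$ for $i<k$.

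For $p,q$ in the member, $p\wedge q$ is a combination of these $z_i\wedge z_k$ with coefficients bounded by $K|p\wedge q|$. Hence one sufficiently large $n$ gives, for all members and all plans of length $nr$,

$$\sum_w|pM_w\wedge qM_w|^{1/2}\le\tfrac12|p\wedge q|^{1/2}.$$

Iterate over blocks of length $nr$. A remaining shorter block contributes a bounded factor. Now (6) yields (4). □

### B. States With a Common Ancestor

In this subsection the network has Type I or II. The set of all sharp sensors is then a mode, called the *base*. A mode containing it is *full*. Every mode is contained in a full mode, so each of its matrices $M_y$ is a sum of matrices of that full mode.

A word $w$ of full modes has a base part $a$, and $T\cdot w\subseteq T\cdot a$. Sensors outside the base confuse every pair of states. Choosing their outputs one step at a time gives the following property.

**(L)** *If two paths are consistent with a base word $a$, then every plan of full modes of the same length contains a word with base part $a$ that is consistent with both.*

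A *lineage* is a set $i\cdot a$, where $i$ is a recurrent state and $a$ is a base word.

*Lemma 3.2:* Suppose a state $x$ and a set $T$ lie in one lineage. Then some base word $v$ satisfies

$$x\cdot v\cap T\cdot v\ne\emptyset\qquad\text{or}\qquad x\cdot v\ne\emptyset=T\cdot v.$$

*Proof:* Let the lineage be $i\cdot a$. Since $i$ is recurrent, $i\in x\cdot d$ for some base word $d$. With $e=da$, we have $\{x\}\cup T\subseteq x\cdot e$. If the assertion fails, every $T\cdot e^k$ is nonempty and disjoint from $x\cdot e^k$. For $j<k$, however,

$$T\cdot e^j\subseteq x\cdot e^{j+1}\subseteq x\cdot e^k.$$

The sets $T\cdot e^k$ would then be infinitely many disjoint nonempty sets of states. □

*Lemma 3.3:* Inequality (4) holds for all plans of full modes whenever $p$ and $q$ are supported in one lineage.

*Proof:* Apply Lemma 3.1 to the coordinate subspaces of the lineages. Either alternative in Lemma 3.2 persists when $v$ is extended along a suitable path. Thus one length $r$ serves all pairs $(x,T)$.

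Let $\xi\ne0$ be supported in a lineage. If $\xi\mathbf 1\ne0$, every plan resolves it. Otherwise choose $x\in\operatorname{supp}\xi^+$ and $T=\operatorname{supp}\xi^-$. By (L), every plan of length $r$ contains a word $w$ for which $x\cdot w$ meets $T\cdot w$, or $x\cdot w\ne\emptyset=T\cdot w$. In the latter case $\xi M_w\mathbf 1>0$. Either way, $\xi$ is resolved. □

### C. The Reachable Subspace

Now let the network be arbitrary and $A$ irreducible. Let $W$ be the span of the columns of all modes. A channel is *complete* if its columns span $W$. The *reachable subspace* is

$$H=\operatorname{span}\{\pi M_w: w\text{ a word of modes}\}.$$

*Lemma 3.4:* Let $B^\circ$ be a complete channel. Let $\mathcal C$ be a finite set of complete channels, each confusing every pair that $B^\circ$ confuses. Then (4) holds for plans over $\mathcal C$ and all $p,q\in H\cap\Delta$.

*Proof:* The matrices of any complete channel span $\{A\operatorname{diag}f:f\in W\}$, so they preserve $H$. By induction on $r$, the space $O_r=\operatorname{span}\{M_w\mathbf 1:w\in\tau\}$ is the same for all length-$r$ plans of complete channels. These spaces increase because $\mathbf 1\in W$. Each determines the next, so they are constant for $r\ge S$.

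Suppose a plan of length $S^2$ fails to resolve a nonzero $\xi\in H$. Then $\xi M_w\mathbf 1=0$ for all words of $B^\circ$. Since $\pi A=\pi$, we can write $\xi=\sum_v\gamma_v\pi M_v$ using words of $B^\circ$ of a single length $k$. It follows that

$$\xi M_w=\sum_v\gamma_v|\pi M_{vw}|\,(\pi_{vw}-\pi_w).$$

Observe the two-sided stationary chain through $B^\circ$. Let $\Pi_n$ be the conditional law of $X_0$ given the last $n$ outputs. By martingale convergence,

$$\sum_{w\text{ of length }n}|\xi M_w|\le\max_v|\gamma_v|\;\mathbb E|\Pi_{n+k}-\Pi_n|\longrightarrow0.$$

There are therefore paths from $\operatorname{supp}\xi^+$ and $\operatorname{supp}\xi^-$ that end at the same state and are confused by $B^\circ$ at every positive time. Deleting loops from the path of pairs reduces their length to at most $S^2$. Extend them together to length $S^2$.

Every plan over $\mathcal C$ of this length contains a word consistent with both paths, and so resolves $\xi$. This contradiction verifies the hypothesis of Lemma 3.1. □

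## IV. Steady-State Scheduling of Irreducible Chains

### A. Upper and Lower Bounds

Let $\mathcal P$ be either $H\cap\Delta$ or $\Delta$. Both polytopes are preserved by the filter. Put

$$\underline V_N=\min_{\mathcal P}V_N,\qquad h_N(p)=V_N(p)-\underline V_N|p|,\qquad s_N=\max_{\mathcal P}h_N.$$

Splitting time into blocks of length $N$ gives $\underline V_N\le Ng(p)\le\underline V_N+s_N$ on $\mathcal P$. Moreover, $Ng(\pi)\le V_N(\pi)$, because the observer can discard its data after each block. Thus

$$0\le V_N(\pi)-Ng(\pi)\le s_N. \tag{7}$$

If $s_N=o(N)$, then $g$ is constant on $\mathcal P$.

> **Steady-State HMM Scheduling Algorithm**
>
> *Off-line:* Compute the vertices of $\mathcal P=H\cap\Delta$. For $N=1,2,\dots$, evaluate (2) at $\pi$ and at these vertices. By concavity, the least vertex value is $\underline V_N$. Stop when $V_N(\pi)-\underline V_N\le\epsilon N$.
>
> *On-line:* Run the optimal $N$-step schedule repeatedly, resetting the filter to $\pi$ after each run.

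On termination, the schedule is certified to have average cost at most $g(\pi)+\epsilon$. For Types I and II, Theorem 4.3 below shows that termination occurs at $N=O(\epsilon^{-1}\log\epsilon^{-1})$.

### B. Networks Without Sharp Sensors

*Proof of Theorem 2.1, part 1):* Take $\mathcal P=\Delta$. The base is empty and all modes are full. Since $A^{r_0}>0$ for some $r_0$, the whole state space is a lineage. Hence (4) holds on $\Delta$.

Any two states have paths of length $r_0$ with a common endpoint. By (L) and compactness, there is a $\delta\in(0,1)$ such that $\sum_w|\xi M_w|\le(1-\delta)|\xi|$ whenever $\xi\mathbf 1=0$ and the plan has length $r\ge r_0$.

Let $\Lambda_N=\sup_{p\ne q}|h_N(p)-h_N(q)|/|p-q|^{1/2}$. Starting from $q$, use the first $r$ modes and estimates that are optimal for $p$ at horizon $N+r$. Then

$$\begin{aligned}V_{N+r}(q)-V_{N+r}(p)&\le r|p-q|+\sum_w\big[h_N(qM_w)-h_N(pM_w)\big]\\&\le r|p-q|+\tfrac{1-\delta}{2}s_N|p-q|+K\rho^r\Lambda_N|p-q|^{1/2}.\end{aligned}$$

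The middle term bounds the contribution of the excess masses $(|qM_w|-|pM_w|)^+$. The last term comes from (4). Since $|p-q|\le2$,

$$s_{N+r}\le2r+(1-\delta)s_N+2K\rho^r\Lambda_N,\qquad \Lambda_{N+r}\le2r+s_N+K\rho^r\Lambda_N.$$

Choose $r$ with $3K\rho^r\le\delta/4$. Then $\Phi_N=s_N+\delta\Lambda_N/2$ satisfies $\Phi_{N+r}\le3r+(1-\delta/2)\Phi_N$. Hence $s_N$ is bounded.

The function $f=\liminf_N(V_N-Ng)$ is bounded on $\Delta$, and (2) gives

$$g+f(p)\ge\min_u\Big[C(p,u)+\sum_{y\text{ of }u}f(pM_y)\Big].$$

By telescoping, a schedule that always selects a minimizer has $N$-step cost at most $Ng+2\sup|f|$. □

### C. Schedules That Remember Only a Support

With sharp sensors, an optimal schedule need not make filters merge. Instead, we extract from $V_N$ a finite controller whose size is bounded independently of $N$.

Fix $N$ and write $h=h_N$, $s=s_N$. On the cone over $\mathcal P$, the function $h$ is nonnegative, superadditive and $N$-Lipschitz. In particular, $p\le q$ implies $h(p)\le h(q)$ within this cone. From (2) and $V_N\le V_{N+1}\le V_N+1$, every plan $\tau$ of $t$ modes or mixtures satisfies

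$$h(p)\le t+\sum_{w\in\tau}h(pM_w),\qquad p\in\mathcal P. \tag{8}$$

Conversely, for each $p\in\mathcal P$ some mode satisfies

$$\sum_yh(pM_y)\le h(p)+1. \tag{9}$$

Call the support of a point of $\mathcal P$ a *face*. A *tracker* is a nonempty family $\mathcal G$ of faces, closed under passing to smaller faces, with a mode $u(T)$ for each $T\in\mathcal G$. We require that $T\cdot y\in\mathcal G\cup\{\emptyset\}$ for every output $y$ of $u(T)$.

*Lemma 4.1:* For every $N$ there is a tracker such that

$$h(q)\le K+KNq(T^c)\qquad\text{for all }q\in\mathcal P,\ T\in\mathcal G. \tag{10}$$

*Proof:* For each face $T$, fix $p^T\in\mathcal P$ with support $T$, independently of $N$. Let $d(T)$ be the maximum of $h$ over points of $\mathcal P$ supported in $T$. Let $u(T)$ satisfy (9) at $p^T$.

Every point of $\mathcal P$ supported in a nonempty $T\cdot y$ is at most $Kp^TM_y$. Monotonicity and (9) give

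$$d(T\cdot y)\le K\big(d(T)+1\big).$$

By the same domination argument, $d$ vanishes on the support of a minimizer of $h$. Every face reachable from that support under $u(\cdot)$ is reachable within $2^S$ steps. On all these faces, $d$ is therefore bounded independently of $N$. Add all smaller faces, giving each the mode of a reachable face that contains it. The result is a tracker.

Hoffman's theorem [21] bounds the distance to a fixed nonempty polyhedron by a constant times the violation of its defining constraints. Thus $q$ is within $Kq(T^c)$ of a vector in the cone over $\mathcal P$ that vanishes outside $T$. The nearest such vector has norm at most 2. The Lipschitz bound now gives (10). □

There are finitely many trackers. Constants that depend on the tracker can therefore be chosen independently of $N$.

We also need a nearly worst information state with full support. Let $q^0$ maximize $h$, and put $\bar q=S^{-1}\sum_{j<S}q^0A^j$. Applying (8) to the predictor, and using concavity and irreducibility, gives

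$$h(\bar q)\ge s-S,\qquad \min_x\bar q_x\ge\kappa>0, \tag{11}$$

where $\kappa$ depends only on $A$.

*Lemma 4.2:* Take $\mathcal P=H\cap\Delta$, and fix a set $\mathcal C$ of modes or mixtures satisfying Lemma 3.4. Suppose some $p\in\mathcal P$ has, for every $t$, a length-$t$ plan over $\mathcal C$ with all $h(p_w)\le\gamma$. Then $s\le K(\gamma+\log N)$.

*Proof:* Apply this plan at $\bar q$. Since $\bar q\ge\kappa p$, inequalities (8), (11) and (4) give

$$s-S\le t+(1-\kappa)s+\kappa\sum_w|pM_w|\,h(\bar q_w)\le t+(1-\kappa)s+\kappa\gamma+KN\rho^t.$$

Choose $t=O(\log N)$ with $N\rho^t\le1$. □

### D. The Logarithmic Bound

*Theorem 4.3:* For a network of Type I or II and irreducible $A$, we have $s_N\le K\log N$ on $\mathcal P=H\cap\Delta$.

*Proof:* Take the tracker of Lemma 4.1. Enlarging a mode only shrinks the sets $T\cdot y$, so we may assume that every $u(T)$ is full. Let $u(\emptyset)$ be the base. Running the tracker produces a finite Markov chain $(X_t,T_t)$, where $T_{t+1}=T_t\cdot y_{t+1}$. The events $X_t\in T_t$ and $T_t=\emptyset$ are absorbing.

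Choose $T^*\in\mathcal G$, a set $I$ of states and a base word $a$ with $T^*\subseteq I\cdot a$, making $I$ as small as possible over all such choices. Put

$$\mathcal Q=\{q\in\mathcal P:\operatorname{supp}q\subseteq T^*\cdot a'\text{ for some base word }a'\}.$$

Every full mode preserves $\mathcal Q$. We first show that $h\le K\log N$ there.

*Step 1: An incorrect tracker is soon corrected or exposed.* Call $(x,T)$ *undecided* if $T\in\mathcal G$, $x\notin T$, and $\{x\}\cup T\subseteq T^*\cdot a'$ for some base word $a'$. A successor of such a pair is undecided or lies in one of the absorbing events.

Choose $i\in I$ with $x\in i\cdot aa'$, and let $T'=T\cap(i\cdot aa')$. Apply Lemma 3.2 to $x$ and $T'$, obtaining a word $v$.

If $x\cdot v$ meets $T'\cdot v$, then (L) shows that $X_t\in T_t$ is reached with positive probability. Otherwise $x\cdot v\ne\emptyset=T'\cdot v$. With positive probability the tracker then sees a word $w$ with base part $v$, and

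$$T\cdot w\subseteq(I\setminus\{i\})\cdot aa'v.$$

Minimality of $I$ forces $T\cdot w=\emptyset$. Thus absorption is possible from every undecided pair. The probability of remaining undecided for $t$ steps is at most $K\rho^t$.

*Step 2: The bound on $\mathcal Q$.* Let $q\in\mathcal Q$ be supported in $T^*\cdot a'$, and choose $x$ with $q_x\ge1/S$. Apply (L) to a path from $T^*$ to $x$ and to the tracker's plan from $T^*$. This gives $T\in\mathcal G$ with $x\in T\subseteq T^*\cdot a'$.

Run the tracker from $T$ with $X_0\sim q$. Since $\mathbb P(X_0\in T)\ge1/S$, we have $\mathbb P(T_t=\emptyset)\le1-1/S$. The true filter $q^{(t)}$ stays in $\mathcal Q$. As $T_t$ is a function of the observations, Step 1 gives

$$\mathbb E\big[q^{(t)}(T_t^c);\,T_t\ne\emptyset\big]\le K\rho^t.$$

With $s'=\max_{\mathcal Q}h$, inequalities (8) and (10) imply

$$s'\le t+(1-1/S)s'+K+KN\rho^t.$$

Taking $t=O(\log N)$ gives $s'\le K\log N$.

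*Step 3: The bound on $\mathcal P$.* The mixture $B^\circ$ of all full modes is complete and preserves $\mathcal Q$. Apply Lemma 4.2 with $\mathcal C=\{B^\circ\}$, any $p\in\mathcal Q$, and $\gamma=s'$. □

Together with (7), this proves the upper bound in Theorem 2.1, part 2).

## V. Arbitrary Chains and Initial Distributions

For general $A$ and $p$, some prior information retains its value forever. We represent that information by finitely many weights and construct converging lower bounds. The network has Type I or II throughout this section.

### A. Persistent Information

A *frame* is a tuple $m=(i\cdot a)_i$, indexed by the recurrent states, where $a$ is a base word. There are finitely many frames. A word $w$ of full modes updates $m$ to $m\circ w$ by appending its base part to $a$.

Consider the finite *lifted chain* on triples $(i,x,m)$ with $x\in m_i$. The index $i$ stays fixed, $x$ moves according to $A$, and $m$ is updated by the base output. For a recurrent class $R$ of this chain, let $\mu_R^m(x)$ be the stationary mass of $(i,x,m)$. The support of $\mu_R^m$ lies in the lineage $m_i$.

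Put $R$ and $R'$ in the same *group* if $|\mu_R^mM_w|=|\mu_{R'}^mM_w|$ for every frame $m$ and every word $w$ of full modes. Classes in one group visit the same frames.

For a group $\Gamma$ that visits $m$, let $Z(\Gamma,m)$ consist of the tuples $\zeta=(\zeta_R)_{R\in\Gamma}$ of probability vectors such that

- $\operatorname{supp}\zeta_R\subseteq\operatorname{supp}\mu_R^m$ for each $R$;
- $|\zeta_RM_w|$ is independent of $R$, for each word $w$ of full modes.

The normalized vectors $\mu_R^m$ form one such tuple. Filtering each component along a word $w$ of positive probability maps $Z(\Gamma,m)$ into $Z(\Gamma,m\circ w)$.

The vectors $M_w\mathbf 1$ are spanned by those with $w$ of length at most $S$. Hence the groups are computable, and each $Z(\Gamma,m)$ is a computable rational polytope.

For weights $\omega\ge0$, write $\omega\zeta=\sum_R\omega_R\zeta_R$, and put

$$G_N(\Gamma,\omega)=\min_{m,\ \zeta\in Z(\Gamma,m)}V_N(\omega\zeta).$$

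The minimum is attained at a vertex, so it is computable for rational $\omega$.

*Lemma 5.1:* The number $g(\omega\zeta)$ is independent of $m$ and $\zeta\in Z(\Gamma,m)$. Denote it by $g(\Gamma,\omega)$. Then $G_N(\Gamma,\omega)/N\le g(\Gamma,\omega)$, with convergence as $N\to\infty$.

*Proof:* Normalize $|\omega|=1$. Let $(m,\zeta)$ minimize $g(\omega\zeta)$, and let $(m',\zeta')$ maximize it. By (3), every update of a maximizer under a full mode is a maximizer.

Fix $R\in\Gamma$ and $x\in\operatorname{supp}\zeta_R$. Since $R$ is irreducible, we can update $\zeta'$ along a base word so that $m'=m$ and $\zeta'_R(x)>0$.

By (3) and superadditivity, some plan of $t$ full modes preserves the expected value of $g$ from $\omega\zeta$. Every update of $\zeta$ under this plan is a minimizer. The word distributions under $\zeta$ and $\zeta'$ have overlap at least $\min\{\zeta_R(x),\zeta'_R(x)\}>0$, independently of $t$.

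By Lemma 3.3, the distance between corresponding updated components, integrated over this overlap, tends to zero. Since $g$ is 1-Lipschitz, the maximum equals the minimum.

For any word of modes, $M_w$ is a sum of matrices of words of full modes. Superadditivity of $V_{N'}$ therefore gives $G_{N+N'}\ge G_N+G_{N'}$. The remaining claims follow from this and the uniform convergence of $V_N/N$. □

Call a vector *settled* if it has the form $q=\sum_\Gamma\omega^\Gamma\zeta^\Gamma$, with $\zeta^\Gamma\in Z(\Gamma,m)$ for one common frame $m$. The sum runs over the groups that visit $m$.

*Lemma 5.2:* A settled vector satisfies $g(q)=\sum_\Gamma g(\Gamma,\omega^\Gamma)$.

*Proof:* Superadditivity gives "$\ge$". For the converse, observe through the mixture of all $n$ full modes. The observer can follow the frame from its common initial value.

Within class $R$, the frequency of times at which the frame is $\tilde m$ and the next $k$ outputs form $v$ converges almost surely to $n^{-k}|\mu_R^{\tilde m}M_v|$. These limits determine the group. Hence there is a guess $\Gamma(w)$ based on $t$ outputs whose error probability tends to zero.

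Put $q^\Gamma=\omega^\Gamma\zeta^\Gamma$. By (3), the Lipschitz bound, $g\ge0$ and Lemma 5.1,

$$g(q)\le\sum_wg(qM_w)\le\sum_wg(q^{\Gamma(w)}M_w)+o(1)\le\sum_\Gamma g(\Gamma,\omega^\Gamma)+o(1).\qquad\square$$

*Lemma 5.3:* Let $\mathcal S$ be the set of settled vectors. For every $p\in\Delta$,

$$\sum_{w\in\tau}\operatorname{dist}(pM_w,\mathcal S)\longrightarrow0$$

as $t\to\infty$, uniformly over plans $\tau$ of $3t$ full modes.

*Proof:* Split $w=w_1w_2w_3$ into equal parts. If $X_t$ is recurrent, start the lifted chain at time $t$ with $i=X_t$ and the frame of the empty word. Its law does not depend on the plan. With probability $1-o(1)$, it is defined and lies in a recurrent class at time $2t$.

Its frame $m$ at that time is determined by $w_2$. Thus

$$pM_{w_1w_2}=\eta_0+\sum_R\eta_R,$$

where all terms are nonnegative, $\operatorname{supp}\eta_R\subseteq\operatorname{supp}\mu_R^m$, and $\sum_{w_1w_2}|\eta_0|=o(1)$. Since $\eta_R\le K|\eta_R|\mu_R^m$, Lemma 3.3 gives

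$$\sum_{w_3}\Big|\eta_RM_{w_3}-|\eta_RM_{w_3}|\,(\mu_R^m)_{w_3}\Big|\le K\rho^t|\eta_R|.$$

The vector $\sum_R|\eta_RM_{w_3}|\,(\mu_R^m)_{w_3}$ is settled, with frame $m\circ w_3$. Summing over $R$ and $w_1w_2$ proves the claim. □

### B. The Approximation Algorithm

*Proof of Theorem 2.1, part 3):* Choose integers $t,N$. For every word $w$ of $3t$ full modes, choose a settled vector $q^w$ with rational tuples and rational weights $\omega^{\Gamma,w}$. Compute

$$\min_\tau\sum_{w\in\tau}\Big[\frac1N\sum_\Gamma G_N(\Gamma,\omega^{\Gamma,w})-|pM_w-q^w|\Big], \tag{12}$$

where $\tau$ ranges over plans of $3t$ full modes.

By (3) and superadditivity, $g(p)=\min_\tau\sum_wg(pM_w)$. Lemmas 5.1 and 5.2 show that (12) is at most $g(p)$. They also show that its limit as $N\to\infty$ is at least

$$g(p)-2\max_\tau\sum_{w\in\tau}|pM_w-q^w|.$$

Rational choices are dense. By Lemma 5.3, the supremum of (12) over all choices is therefore $g(p)$.

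Enumerate these lower bounds together with the upper bounds of Section II-C. Stop when an upper and a lower bound differ by less than $\epsilon$. □

## VI. Lower Bounds

In this section sensor 1 is sharp, and $0,1$ denote two of its inputs with disjoint output supports. Any input that is not specified is held constant.

### A. The Logarithm Is Necessary

*Proof of the lower bound in Theorem 2.1, part 2):* The chain cycles through phases $0,\dots,6$. Phase 0 repeats with probability $1/2$, and every other phase lasts one step. There is a hidden bit $b$. Sensor 1 receives the following inputs.

| Phase | Input |
|---|---|
| 0 and 4 | 0 |
| 1, 2 and 3 | 1 |
| 5 | A fair bit $\sigma$, while $b$ is replaced by $b\oplus\sigma$ |
| 6 | A *hint*, equal to $b$ with probability $3/4$ |

The state consists of the phase, $b$ and the input. The chain is primitive, and phase 6 has stationary probability $1/8$. The cost is the MSE plus a unit charge for selecting sensor 1 when the current phase is 5, that is, for reading a hint.

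Suppose the phases and flips are known, and let $\nu=2\mathbb P(b=0)\mathbb P(b=1)$ under the conditional law. The MSE is $\nu$, except at an unread hint. There it is

$$1-(1-\nu)\big(\tfrac9{16}+\tfrac1{16}\big)=\tfrac38+\tfrac58\nu.$$

An observer can locate the phase from the pattern 111, read a fixed large number of hints, and afterwards read every input except the hints. This makes $\mathbb E\nu$ arbitrarily small. Hence $g(\pi)\le3/64$.

Now take any $N$-step schedule. Revealing the phases and flips to its estimator can only decrease the expected MSE. The initial bit remains uniform given this information.

If $n$ hints are read before time $N$, the odds on $b$ stay between $3^{-n}$ and $3^n$. Thus $\nu\ge3^{-n}/2$ throughout. Each hint read costs at least $3/8+5/8$, so

$$V_N(\pi)\ge\frac{3N}{64}+\frac58\,\mathbb E\Big[n+\frac N2\,3^{-n}\Big]\ge\frac{3N}{64}+\frac58\log_3N.$$

The last step uses $3^x/2\ge x$ with $x=\log_3N-n$. □

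### B. A Contested Sharp Sensor

A probabilistic automaton has an initial state, a set of accepting states, and rational stochastic matrices $P_1,\dots,P_n$. Let $\operatorname{acc}(v)$ be its probability of accepting the word $v$, and let $\operatorname{val}=\sup_v\operatorname{acc}(v)$. No algorithm distinguishes $\operatorname{val}\le1/4$ from $\operatorname{val}\ge3/4$, even under the promise that one of them holds [3], [4].

*Proof of Theorem 2.1, part 4):* Let sensor 1 be sharp and contested. Choose a mode $F$ with $F\cup\{1\}\notin\mathcal U$. Then $F$ is nonempty, and no mode containing $F$ contains sensor 1.

For each $l\in F$, label two inputs with distinct rows by $\pm1$. On outputs possible from at least one of them, define

$$\theta_l(y)=\frac{B_l(+1,y)-B_l(-1,y)}{B_l(+1,y)+B_l(-1,y)},\qquad \theta=\prod_{l\in F}\max_y|\theta_l(y)|>0.$$

The number $\theta$ is fixed by the network and these choices. Put $\eta=\theta^2/16$.

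*Construction.* Given an automaton, the target holds a hidden sign $b$ and a hidden automaton state. In a waiting slot, sensor 1 has input 0. With probability $1/2$, another waiting slot follows. Otherwise a round begins, with type $j$ uniform on $\{0,\dots,n\}$. The round first sends sensor 1 a header of $j+2$ ones followed by a zero.

If $j\ge1$, the automaton moves according to $P_j$, and the target returns to waiting. If $j=0$, a *transfer slot* follows, in which three things happen.

1) A fair bit $\sigma$ is sent to sensor 1, and $b$ is replaced by $(-1)^\sigma b$.
2) Uniform signs $(z_l)_{l\in F}$ are sent to the sensors in $F$. If the automaton is in an accepting state, they are conditioned on $\prod_lz_l$ being the new $b$.
3) The automaton is reset to its initial state.

After the transfer come $\ell$ *idle slots* with input 0, and then the target returns to waiting. Choose $\ell\ge(n+1)(n+6)/\eta$. A waiting period and round together contain at most $n+6$ non-idle slots on average, and $\ell/(n+1)$ idle slots on average. Idle slots thus have stationary probability at least $1-\eta$.

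The state records the round type, the position, $b$, the automaton state and the current inputs. Keep only states reachable from waiting with a reset automaton. The resulting chain is irreducible and has a self-loop, so it is primitive. In an idle slot of known position, only $b$ is unknown. The MSE is then $(1-\beta^2)/2$, where $\beta$ is the conditional mean of $b$.

*Lower bound.* Reveal to the estimator the types and timing of all rounds of the two-sided stationary chain. Initially $\beta=0$, and $\beta$ changes only at transfers. Let $v$ be the word of round types since the preceding transfer. Acceptance has probability $\operatorname{acc}(v)$, independently of the old sign and of earlier observations.

If the mode at the transfer does not contain $F$, the signs $z_l$ that it measures are uniform and independent of $b$, $\sigma$ and acceptance. Then $|\beta|$ is preserved if sensor 1 is used, and becomes zero otherwise.

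If the mode contains $F$, it misses $\sigma$. The new sign is then uniform and independent of the past and of acceptance. The likelihood of the outputs is proportional to $1+b\operatorname{acc}(v)\prod_l\theta_l(y_l)$, so

$$\beta=\operatorname{acc}(v)\prod_{l\in F}\theta_l(y_l). \tag{13}$$

By induction, $|\beta|\le\theta\operatorname{val}$ under every schedule. Therefore $g(\pi)\ge(1-\theta^2\operatorname{val}^2)/2-\eta$.

*Upper bound.* Fix a word $v$. Using sensor 1, the observer synchronizes at the first pattern 011 and can then anticipate all transfers. Whenever the word between two transfers is $v$, it uses $F$ at the second one.

It repeats this until the outputs attain $\prod_l|\theta_l(y_l)|=\theta$, which happens almost surely. It then uses sensor 1 forever. By (13), this maintains $|\beta|=\theta\operatorname{acc}(v)$. Taking the supremum over $v$ and combining the bounds gives

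$$\Big|g(\pi)-\tfrac12\big(1-\theta^2\operatorname{val}^2\big)\Big|\le\eta.$$

The ranges of $g(\pi)$ for $\operatorname{val}\le1/4$ and $\operatorname{val}\ge3/4$ are separated by at least $\theta^2/8$. An approximation within $\epsilon=\theta^2/20$ would distinguish them. □

## VII. Structured Targets and the Aircraft Identification Problem

### A. Sensors That Measure the Same Quantity

The reduction connects different sensors to different parts of the state. The next two results show that additional structure restores computability, even for Type III networks.

*Theorem 7.1:* Let $A$ be irreducible, and regard the modes as channels on the states. Then $s_N\le K\log N$ on $H\cap\Delta$ under either of the following conditions.

1) One mode $B^\circ$ Blackwell dominates the others: each has the form $B^\circ Q$ with $Q$ stochastic.
2) There is a map $\phi$ from the states onto a finite set such that every mode is either uninformative or a channel from $\phi(X)$ with linearly independent rows.

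*Proof:* Take the tracker of Lemma 4.1, and a point $p\in\mathcal P$ whose support is in $\mathcal G$.

Under 1), $B^\circ$ is complete. The support of each of its columns lies in the support of some column of $u(T)$. Using $B^\circ$ forever therefore keeps the support of the filter in $\mathcal G$. Apply Lemma 4.2 with $\mathcal C=\{B^\circ\}$ and $\gamma=K$.

Under 2), we may assume that some mode is informative, since otherwise 1) applies. Let $\mathcal C$ be the informative modes, and let $B^\circ$ report $\phi(X)$ exactly. These satisfy Lemma 3.4. Replacing each uninformative $u(T)$ by a member of $\mathcal C$ leaves a tracker. Apply Lemma 4.2 to its plans, again with $\gamma=K$. □

### B. Generic Dynamics

*Theorem 7.2:* Fix any network, the maps $\phi_l$, and a strongly connected transition graph with a self-loop. For all $A$ with this graph outside a proper algebraic subset, and all costs (1), $s_N\le K\log N$ on the whole simplex $\Delta$.

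*Proof:* Take $\mathcal P=\Delta$, and let $x_0$ have a self-loop. The trackers depend on $A$ only through its graph. Run each of them with $u(\emptyset)=\emptyset$. The recurrent classes of $(X_t,T_t)$ also depend only on the graph. Each class is *correct*, with $X\in T$ throughout, or *incorrect*, with $X\notin T$ throughout.

Let $f_R(A)$ be the stationary probability of $x_0\in T$ in class $R$. It is a rational function of $A$. Every class has state marginal $\pi$. Hence $f_R\ge\pi(x_0)$ for correct classes, and $f_R\le1-\pi(x_0)$ for incorrect ones.

A sufficiently heavy self-loop makes $\pi(x_0)>1/2$. Outside a proper algebraic subset, therefore, no correct class has the same value of $f_R$ as an incorrect class.

Fix such an $A$. Run the tracker of Lemma 4.1 from any $T\in\mathcal G$, with $X_0\sim\bar q$ as in (11). Let $E_t$ be the observable event that the empirical frequency of $x_0\in T_k$, $k\le t$, is closer to the correct values than to the incorrect ones. If there is no incorrect class, let $E_t$ be the sure event.

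Finite Markov chains have geometric absorption tails and exponentially concentrated frequencies within each recurrent class. Since $\mathbb P(X_0\in T)\ge\kappa$, for large $t$ we have

$$\mathbb P(E_t)\ge\kappa/2,\qquad \mathbb P(E_t,\ X_t\notin T_t)\le K\rho^t.$$

Inequality (10) also holds for $T=\emptyset$, since $h\le N$. Thus (8) and (11) give

$$s-S\le t+(1-\kappa/2)s+K+KN\rho^t.$$

Take $t=O(\log N)$. □

### C. Aircraft Identification

The examples in [1, Sec. VI] use three range cells and range errors of at most one cell. When the detection probabilities lie strictly between 0 and 1, any two states share a possible report at the middle range. Both networks then have Type I.

The first example has a primitive chain, so it admits an average-cost optimal stationary schedule. The second has a reducible chain, because the aircraft's identity never changes. Its long-run cost is computable by Theorem 2.1, part 3).

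With four or more cells, the nearest and farthest cells cannot produce the same report. The first network becomes Type II, and the second becomes Type III. This does not make that particular aircraft model hard. It means that a guarantee for the second network must use some property of the target.

## VIII. Conclusions and Future Work

The optimal long-run cost of a finite HMM sensor network can be computed for all rational targets exactly when no sensor of positive zero-error capacity is contested. For stationary primitive targets, the computable networks have bounded or logarithmic worst-case transient cost, according to whether a sharp sensor is absent or present.

Two questions remain open. One is the complexity of the computable cases as a function of the number of states. The other is a full classification when the sensors are required to share a prescribed input, for which Theorem 7.1 gives only sufficient conditions.
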